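\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\renewcommand{\O}{\mathcal O}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}[Remark]{Example}
\numberwithin{equation}{section}

\title{A short existence proof for stochastic differential equations
with variable structure, linear growth and Lipschitz noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that an It\^o equation in $\R^n$ with measurable drift of
linear growth and Lipschitz, possibly degenerate, diffusion has a martingale
solution in the sense of Filippov. One mean square estimate for Riemann sums yields
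both compactness and the limit equation, and the differential inclusion is obtained
as a closed constraint on paths. As complements, we treat the sliding mode for
noise tangent to the switching surface, and the scalar heat equation with
spatially regular noise in dimension at most four.
\end{abstract}

\section{Introduction}
The subject of this note is the system
\begin{equation}\label{sde}
\begin{array}{l}
dX+f(X)\,dt=\sigma(X)\,dW,\quad t>0,\\
X(0)=x,
\end{array}
\end{equation}
driven by a Wiener process $W$ in $\R^n$. The matrix function
$\sigma\colon\R^n\to\R^{n\times n}$ is Lipschitz and may vanish, and
$f\colon\R^n\to\R^n$ is measurable with at most linear growth. Already for
$\sigma=0$ a jump of $f$ can rule out solutions. One therefore replaces $f$ by its
Filippov map \cite{Fil},
\begin{equation}\label{fil}
F(r)=\bigcap_{\delta>0}\bigcap_{N}K(r,\delta,N),\qquad
K(r,\delta,N)=\overline{\operatorname{conv}}\,f(B_\delta(r)\setminus N),
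\end{equation}
where $N$ runs over the Lebesgue null sets.

The main existence theorem of Barbu, Bonaccorsi and Tubaro
\cite[Theorem 2.1]{BBT} says that the resulting inclusion has a martingale solution
with a second moment bound. Existence goes back to Conway \cite{C}, who needs only
a continuous $\sigma$ of linear growth; see Levakov \cite{L} and Kisielewicz
\cite{K} for related results on inclusions. The proof in \cite{BBT} follows the
customary scheme. After mollifying $f$ and addressing tightness, it changes the
probability space by Skorokhod's representation theorem, extracts a weak limit of
the drifts, locates that limit by Mazur's theorem, and quotes a convergence theorem
for stochastic integrals with varying integrators. (Its tightness step also needs
a repair, for instance by fourth moments and Kolmogorov's criterion, since the sets
of $\frac12$-H\"older paths used there have Wiener measure zero.)

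We keep the mollification and Prokhorov's theorem, and replace all the other tools
just listed by two observations on the joint law of the solution, the integrated
drift and the noise.
\begin{itemize}
\item Replacing the It\^o integral by a Riemann sum of mesh $h$ produces an error
which is a continuous function of the path and has mean square $O(h)$. This one
bound gives tightness, and it also gives the limit equation.
\item While the solution stays in a ball, the difference quotients of the
integrated drift stay in a fixed closed convex set. This is a closed condition on
paths, and the approximations satisfy it exactly. So no limit of the drifts has to
be taken, and no regularity of $F$ is needed.
\end{itemize}

The ingredients have precedents. Riemann sums appear in Skorokhod's existence
proof \cite{S}, pathwise approximations of the integral in Bensoussan \cite{Be},
and limits on the canonical space in Stroock and Varadhan \cite{SV}. The use of
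difference quotients comes from the deterministic theory \cite{Fil}. Closest in
spirit are the elementary existence proofs of Hofmanov\'a and Seidler \cite{HS} and
of Ondrej\'at and Seidler \cite{OS}, and the aim of avoiding representation theorems
is theirs. They deal with continuous coefficients, where no inclusion arises. What
we contribute is the reduction of the whole discontinuous problem to the two
observations above.

The existence proof is in Section 2. There we also prove the reaching time estimate
of \cite[Theorem 2.2]{BBT} for every solution. Two points of \cite{BBT} cannot hold
as printed: the drift need not be bounded on $(0,T)\times\Omega$ when $f$ is
unbounded (Remark \ref{rem}), and the switching surface is invariant only if the
noise is tangent to it (Example \ref{ex}). Section 3 is an independent complement
on the heat equation in dimension $d\le4$. The infinite dimensional sliding mode
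results of \cite{BBT} are not discussed.

\paragraph{Notation}
$B_\delta(r)$ is the open ball, and $|\cdot|$ is the Euclidean norm of a vector or
the Hilbert--Schmidt norm of a matrix. For a fixed horizon $T$ we put
\[
w_h(y)=\sup\{|y(t)-y(s)|:\ s,t\in[0,T],\ |t-s|\le h\}.
\]
The space $C([0,\infty);\R^m)$ carries the topology of locally uniform convergence.
We use two textbook facts about laws on it, see \cite{Bi} and
\cite[Section 2.4]{KS}.
\begin{description}
\item[(A)] (Arzel\`a--Ascoli and Prokhorov.) If the laws $\P_k$ have the same
deterministic starting point and $\lim_{h\to0}\sup_k\E_k w_h=0$ for every $T$, then
a subsequence converges weakly.
\item[(B)] (Portmanteau.) If $\P_k\to\P$ weakly, then
$\E\Phi\le\liminf_k\E_k\Phi$ whenever $\Phi$ is continuous and nonnegative, or is
the indicator of an open set.
\end{description}
In Section 3, $|\cdot|_p$ and $\|\cdot\|_1$ are the norms of $L^p(\O)$ and
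$H_0^1(\O)$.

\section{Martingale solutions and sliding motion for the system \eqref{sde}}

\begin{Definition}\label{def}
A \emph{martingale solution} of \eqref{sde} consists of a filtered probability
space, a Wiener process $W$ for its filtration, a continuous adapted process $X$
and a progressively measurable process $\eta$ with locally integrable paths, such
that $\eta\in F(X)$ a.e.\ in $(0,\infty)\times\Omega$ and, almost surely,
\begin{equation}\label{eq}
X(t)+\int_0^t\eta(s)\,ds=x+\int_0^t\sigma(X(s))\,dW(s),\qquad t\ge0.
\end{equation}
\end{Definition}

\begin{theorem}\label{main}
Let $\sigma$ be Lipschitz and let $f$ be measurable with
\begin{equation}\label{growth}
|f(r)|\le a_1|r|+a_2,\qquad r\in\R^n.
\end{equation}
Then, for every $x\in\R^n$, system \eqref{sde} has a martingale solution on
$[0,\infty)$. It satisfies $|\eta|\le a_1|X|+a_2$ a.e.\ and, with $C_T$ independent
of $x$,
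\begin{equation}\label{moment}
\E\sup_{t\le T}|X(t)|^2\le C_T(1+|x|^2),\qquad T>0.
\end{equation}
\end{theorem}

\begin{proof}
Take a smooth probability density $\rho$ supported in $B_1(0)$ and put
$f_\eps(y)=\int f(y-\eps\theta)\rho(\theta)\,d\theta$ for $0<\eps\le1$. These
functions are smooth and $|f_\eps(y)|\le a_1|y|+a_1+a_2$. Given a Wiener process
$W_0$, It\^o's theorem for locally Lipschitz coefficients of linear growth provides
a global solution of
\[
X_\eps(t)+Y_\eps(t)=x+\int_0^t\sigma(X_\eps)\,dW_0,\qquad
Y_\eps(t)=\int_0^t f_\eps(X_\eps)\,ds.
\]
Let $\P_\eps$ be the law of $(X_\eps,Y_\eps,W_0)$ on
$\Omega=C([0,\infty);\R^{3n})$, and let $(X,Y,W)$ be the coordinate process.

\smallskip\noindent\emph{Step 1. The estimate.}
Fix $T$. Constants $C$ may depend on $T$ and $x$, but not on $\eps$ or $h$. By
linear growth, Doob's inequality, the It\^o isometry and Gronwall's lemma (applied
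up to the exit time from a large ball), \eqref{moment} holds under $\P_\eps$
uniformly in $\eps$. Hence
\begin{equation}\label{incr}
\E_\eps\int_0^T|Y'|^2dt\le C,\qquad
\E_\eps|X(t)-X(s)|^2\le C|t-s|\quad(s,t\le T).
\end{equation}
For $0<h\le1$ define
\begin{align*}
S_h(t)&=\sum_{j\ge0}\sigma(X(jh))\big[W(t\wedge(j+1)h)-W(t\wedge jh)\big],\\
D_h&=\sup_{t\le T}|X(t)+Y(t)-x-S_h(t)|.
\end{align*}
The sum is finite, so $D_h$ is a continuous function on $\Omega$. At
$(X_\eps,Y_\eps,W_0)$ the vector inside the supremum equals
$\int_0^t[\sigma(X_\eps(s))-\sigma(X_\eps(h\lfloor s/h\rfloor))]\,dW_0(s)$.
Since $\sigma$ is Lipschitz, Doob's inequality, the isometry and \eqref{incr} give
\begin{equation}\label{key}
\E_\eps D_h^2\le Ch.
\end{equation}

\smallskip\noindent\emph{Step 2. Compactness.}
An interval of length at most $h$ is covered by two cells of the grid. Therefore
\[
w_h(X)\le w_h(Y)+2\,w_h(W)\sup_{t\le T}|\sigma(X(t))|+2D_h .
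\]
Also $w_h(Y)^2\le h\int_0^T|Y'|^2dt$. By Step 1 and the Cauchy--Schwarz inequality,
\[
\E_\eps\big[w_h(X)+w_h(Y)+w_h(W)\big]\le C\sqrt h+C\big(\E\,w_h(W_0)^2\big)^{1/2}.
\]
The right side tends to $0$ with $h$ by dominated convergence. By (A), $\P_\eps$
converges weakly to a law $\P$ along a sequence $\eps\to0$. Under $\P$ the paths
start at $(x,0,0)$.

\smallskip\noindent\emph{Step 3. The equation.}
Under each $\P_\eps$, and for $s<t$, the increment $W(t)-W(s)$ has law
$\mathcal N(0,(t-s)I)$ and is independent of $(X,Y,W)|_{[0,s]}$. A weak limit of
product measures is a product measure, so the same holds under $\P$. Thus $W$ is a
Wiener process for the coordinate filtration, and hence for its usual augmentation.

By (B), both \eqref{moment} and \eqref{key} hold under $\P$. As $h\to0$,
\eqref{key} shows that $S_h(t)\to X(t)+Y(t)-x$ in $L^2(\P)$. But $S_h(t)$ is a
Riemann sum of $\int_0^t\sigma(X)\,dW$, and converges to it by the isometry and
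dominated convergence. Since $T$ is arbitrary and paths are continuous, almost
surely
\begin{equation}\label{lim}
X(t)+Y(t)=x+\int_0^t\sigma(X)\,dW,\qquad t\ge0.
\end{equation}

\smallskip\noindent\emph{Step 4. The inclusion.}
For $r\in\R^n$, $\delta>0$, a null set $N$ and $0\le s<t$, consider the open subset
of $\Omega$
\[
U=\Big\{X([s,t])\subset B_\delta(r),\quad
\frac{Y(t)-Y(s)}{t-s}\notin K(r,2\delta,N)\Big\}.
\]
A closed convex set contains the averages of its points. So, if $\eps\le\delta$,
then $f_\eps$ maps $B_\delta(r)$ into $K(r,2\delta,N)$, and averaging over $[s,t]$
gives $\P_\eps(U)=0$. By (B), $\P(U)=0$. As $\Omega$ is a separable metric space,
the union of all the sets $U$ is the union of countably many of them, and so it is
$\P$-null.

Fix a path outside this union. Taking $r=0$, $N=\emptyset$ and
$\delta>\sup_{t\le T}|X(t)|$, we see that $Y$ is Lipschitz on $[0,T]$, for every
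$T$. If $Y$ is differentiable at $t>0$, take $r=X(t)$ and let $s\uparrow t$. This
gives $Y'(t)\in K(X(t),2\delta,N)$ for all $\delta$ and $N$, that is,
$Y'(t)\in F(X(t))$.

Let $\eta(t)=\lim_{j\to\infty}j\,[Y(t)-Y((t-1/j)^+)]$ where this limit exists, and
$\eta(t)=0$ elsewhere. Then $\eta$ is progressively measurable, $\eta\in F(X)$
a.e., and $Y=\int_0^\cdot\eta\,ds$ almost surely. So \eqref{lim} is \eqref{eq}. The
bound on $\eta$ follows from \eqref{fil} and \eqref{growth}.
\end{proof}

\begin{Remark}\label{rem}
Definition 2.1 of \cite{BBT} asks for $\eta\in L^\infty((0,T)\times\Omega)$.
Theorem \ref{main} gives this when $f$ is bounded, and gives
$\E\|\eta\|_{L^\infty(0,T)}^2<\infty$ in general. Under \eqref{growth} alone the
literal requirement is impossible. Indeed, for $n=1$, $f(r)=r$ and $\sigma=1$, the
process $\eta=X$ is an Ornstein--Uhlenbeck process, which is not essentially
bounded. Apart from this necessary correction, Theorem \ref{main} contains all of
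\cite[Theorem 2.1]{BBT}.
\end{Remark}

We turn to the sliding mode. Let $g\in C^2(\R^n)$ and $\Sigma=\{g=0\}$. In addition
to the hypotheses of Theorem \ref{main}, suppose that $f=f_1$ on $\{g>0\}$ and
$f=f_2$ on $\{g<0\}$, with $f_1,f_2$ continuous, and that for some $\alpha>0$ and
$c\ge0$
\begin{gather}
\nabla g\cdot f_1\ge\alpha\ \text{ on }\{g>0\},\qquad
\nabla g\cdot f_2\le-\alpha\ \text{ on }\{g<0\},\label{attr}\\
|D^2g|\,|\sigma|^2\le 2c\,|g|\ \text{ on }\R^n.\label{curv}
\end{gather}

\begin{theorem}\label{slide}
Under these assumptions, let $X$ be any martingale solution of \eqref{sde} and let
$\tau=\inf\{t\ge0:X(t)\in\Sigma\}$.

\noindent{\rm(i)} For every $t>0$,
\[
\P(\tau>t)\le\frac{c\,|g(x)|}{\alpha(1-e^{-ct})},
\]
where the right side means $|g(x)|/(\alpha t)$ if $c=0$.

\noindent{\rm(ii)} If $\sigma^*\nabla g=0$ on $\Sigma$, then almost surely
$X(t)\in\Sigma$ for all $t\ge\tau$. Conversely, if $x\in\Sigma$ and $X$ almost
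surely stays in $\Sigma$, then $\sigma^*(x)\nabla g(x)=0$.
\end{theorem}

\begin{proof}
By It\^o's formula, $Z=g(X)$ satisfies $dZ=q\,dt+v\cdot dW$ with
\[
q=-\nabla g(X)\cdot\eta+\tfrac12\operatorname{Tr}[\sigma\sigma^*D^2g](X),\qquad
v=(\sigma^*\nabla g)(X).
\]
Off $\Sigma$ the function $f$ is continuous, so $F=\{f\}$ there. Thus
\eqref{attr} and \eqref{curv} give
\begin{equation}\label{q}
q\operatorname{sgn}Z\le-\alpha+c|Z|\quad\text{a.e.\ on }\{Z\ne0\}.
\end{equation}

(i) The sign of $Z$ is constant before $\tau$. Hence
\[
e^{-c(t\wedge\tau)}|Z(t\wedge\tau)|+\alpha\int_0^{t\wedge\tau}e^{-cs}ds
\le|g(x)|+M(t)
\]
for a local martingale $M$ with $M(0)=0$. Since $M$ is bounded below,
$\E M(t)\le0$. It follows that $\alpha\,\P(\tau>t)\int_0^te^{-cs}ds\le|g(x)|$.

(ii) We first check that $|\sigma^*\nabla g|\le C_R|g|$ on $\overline{B_R(0)}$. By
compactness it suffices to prove such a bound locally, and only boundary points of
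$\Sigma$ need an argument. At such a point $\nabla g\ne0$ by \eqref{attr} and
continuity, so $g$ is one coordinate of a local $C^2$ chart. The function
$\sigma^*\nabla g$ is locally Lipschitz and vanishes where this coordinate does,
which gives the bound.

Let $R>|x|$ and let $\zeta$ be the exit time of $X$ from $B_R(0)$. Before $\zeta$,
the drift of $Z^2$ is $2Zq+|v|^2\le(2c+C_R^2)Z^2$ by \eqref{q}. Integrate from
$t\wedge\zeta\wedge\tau$ to $t\wedge\zeta$. The bounded function
$u(t)=\E[Z(t\wedge\zeta)^2;\ \tau\le t\wedge\zeta]$ then satisfies
$u(t)\le(2c+C_R^2)\int_0^tu\,ds$, so $u=0$. Letting $R\to\infty$ proves the first
assertion. Conversely, if $Z\equiv0$, then its quadratic variation
$\int_0^t|v|^2ds$ vanishes, and $v(0)=0$ by continuity.
\end{proof}

\begin{Example}\label{ex}
Part (i) contains the reaching time estimate of \cite[Theorem 2.2]{BBT}. That
theorem also asserts invariance of $\Sigma$, without assuming
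$\sigma^*\nabla g=0$ on $\Sigma$. Take $n=1$, $g(r)=r$,
$f=\alpha\operatorname{sgn}$ and $\sigma=1$. All its hypotheses hold, with
$D^2g=0$. Yet by (ii) no solution starting at $0$ stays there.
\end{Example}

\section{Strong solutions of the heat equation in dimension $d\le4$}
For a scalar unknown, order can take the place of compactness. Let
$\O\subset\R^d$ be a bounded smooth domain, put $Q=\Omega\times(0,T)\times\O$, and
consider
\begin{equation}\label{heat}
\begin{array}{l}
dX-\Delta X\,dt+\eta\,dt=b(X)\,dW,\qquad\eta\in F(X)\ \text{ a.e.\ in }Q,\\
X=0\ \text{ on }(0,T)\times\partial\O,\qquad X(0)=x\in L^2(\O).
\end{array}
\end{equation}
Here $F(r)=[m(r),M(r)]$, where $m(r)$ and $M(r)$ are the lower and upper essential
limits of $f$ at $r$. Our hypotheses are as follows.
\begin{description}
\item[i)] $f\colon\R\to\R$ is measurable and satisfies \eqref{growth}.
\item[ii)] $d\le4$ and $W=\sum_j\mu_j\beta_je_j$ with
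$\sum_j\mu_j^2\lambda_j^2<\infty$. The $\beta_j$ are independent Brownian motions,
and $(e_j)$ is an orthonormal basis of Dirichlet eigenfunctions,
$-\Delta e_j=\lambda_je_j$.
\item[iii)] $b\colon\R\to\R$ is Lipschitz.
\end{description}
We use the augmented filtration of $W$. The heat kernel bound
$|e^{t\Delta}u|_\infty\le Ct^{-d/4}|u|_2$ at $t=1/\lambda_j$, and the embedding
$H^1\subset L^4$, give $|e_j|_\infty+|\nabla e_j|_4\le C\lambda_j$. Hence
\begin{equation}\label{noise}
\sum_j\mu_j^2|e_j|_\infty^2<\infty,\qquad
\sum_j\mu_j^2\|b(u)e_j\|_1^2\le C(1+\|u\|_1^2),\quad u\in H_0^1(\O).
\end{equation}
Write
\begin{align*}
\mathcal X_0&=L^2(\Omega;C([0,T];L^2(\O)))\cap L^2(\Omega\times(0,T);H_0^1(\O)),\\
\mathcal X_1&=L^2(\Omega;C([0,T];H_0^1(\O)))\cap L^2(\Omega\times(0,T);H^2(\O)).
\end{align*}
We quote two results on equations with regular coefficients. In both, the initial
and boundary conditions are those of \eqref{heat}, all data are progressively
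measurable, and $h\in L^2(Q)$.
\begin{description}
\item[(C)] If $\E\int_0^T\sum_j|g_j|_2^2dt<\infty$, then
$dX-\Delta X\,dt=h\,dt+\sum_jg_j\,d\beta_j$ has a unique solution in
$\mathcal X_0$, which depends linearly and continuously on $(x,h,g)$. It lies in
$\mathcal X_1$ if $x\in H_0^1(\O)$ and $\E\int_0^T\sum_j\|g_j\|_1^2dt<\infty$. See
\cite[Section 4.2]{LR}, with pivot spaces $L^2$ and $H_0^1$.
\item[(D)] Under ii) and iii), for Lipschitz $\varphi$, the equation
$dX-\Delta X\,dt+\varphi(X)\,dt=h\,dt+b(X)\,dW$ has a unique solution in
$\mathcal X_0$, and this solution is nondecreasing in $h$. See
\cite[Lemma 2.1 and Proposition 2.2]{SS}, whose hypotheses follow from
\eqref{noise} and $H_0^1\subset L^4$.
\end{description}

\paragraph{A monotone construction.}
We adapt the monotone approximation method of \cite{GP,LS}; a related order
argument is in \cite{SS}. For integers $k\ge k_0>a_1$ set
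\[
f_k(r)=\operatorname*{ess\,inf}_{u\in\R}\,\{f(u)+k|u-r|\}.
\]
Then $f_k$ is Lipschitz, $f_k\le f_{k+1}$ and $|f_k(r)|\le a_1|r|+a_2$. Let
$r_k\to r$ and $\delta>0$. For large $k$, the points with $|u-r|\ge\delta$ do not
affect the infimum defining $f_k(r_k)$, and this number lies between the essential
infimum and supremum of $f$ on $B_\delta(r)$. Therefore
\begin{equation}\label{env}
m(r)\le\liminf_k f_k(r_k)\le\limsup_k f_k(r_k)\le M(r).
\end{equation}

Let $X_k$ be given by (D) with $\varphi=f_k$ and $h=0$. The process $X_{k+1}$ solves
the equation with $\varphi=f_k$ and $h=(f_k-f_{k+1})(X_{k+1})\le0$, so
$X_{k+1}\le X_k$. It\^o's formula for $|X_k|_2^2$ and Gronwall's lemma bound
$(X_k)$ in $L^2(Q)$. Hence $X_k$ converges to some $X$ a.e.\ and in $L^2(Q)$, and
$b(X_k)\to b(X)$ in $L^2(Q)$.

The functions $f_k(X_k)$ are dominated by $a_1(|X_{k_0}|+|X|)+a_2$. A subsequence
thus converges weakly in $L^2(Q)$ to a progressively measurable $\eta$. By
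\eqref{env} and Fatou's lemma,
\[
\int_Gm(X)\le\int_G\eta\le\int_GM(X)
\]
for every measurable $G\subset Q$, so $\eta\in F(X)$ a.e. Continuous linear maps
preserve weak convergence. Hence $X$ agrees a.e.\ with the solution in (C) for
$h=-\eta$ and $g_j=\mu_jb(X)e_j$, and we take this version, which lies in
$\mathcal X_0$. If $x\in H_0^1(\O)$, then \eqref{noise} and (C) place it in
$\mathcal X_1$. This establishes the following result.

\begin{theorem}\label{theat}
Assume {\rm i)--iii)}; in particular $d\le4$. For each $x\in L^2(\O)$, problem
\eqref{heat} has a solution $X\in\mathcal X_0$ adapted to the augmented filtration
of the given process $W$, with $|\eta|\le a_1|X|+a_2$. If $x\in H_0^1(\O)$, then
$X\in\mathcal X_1$.
\end{theorem}

\begin{Remark}
For $d\le4$, and with the integrability of $\eta$ corrected as in Remark
\ref{rem}, this strengthens \cite[Theorem 3.2]{BBT}: the solution is
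probabilistically strong, $x$ may lie in $L^2(\O)$, and $b$ need not be $C^2$. That
theorem is stated for all $d$. We make no claim for $d\ge5$.
\end{Remark}

\end{document}
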